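# Order-Optimal Bearing Estimation via Curvature, for Many Sources or Wide Apertures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of $K$ far-field sources on a grid of $N$ bearings, at wavelength $\lambda$, from sensors placed independently and uniformly in a disk of radius $R_1$. For any fixed $\varepsilon>0$ we prove that if $R_1\ge\lambda\max\{CN,\,N^{2+\varepsilon}/K^2\}$, then $O(K\log(eN/K))$ sensors give the restricted isometry property with high probability. The Bearing Pursuit algorithm then recovers every $K$-source scene and is stable under noise. No array and no algorithm can give this guarantee with asymptotically fewer sensors. When $K\ge N^{(1+\varepsilon)/2}$, the required aperture is $O(N\lambda)$, which is also optimal. For smaller $K$, the aperture $O(N\lambda)$ still suffices with an extra factor $\log 2K$ in the number of sensors. The main tool is a weighted fourth-moment inequality for plane waves that has no logarithmic loss.

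**Keywords:** Bearing estimation, random arrays, restricted isometry, greedy recovery, Fourier restriction.

## 1. INTRODUCTION

A network that estimates bearings has two basic costs: the number of its sensors and the area they cover. Sparsity of the scene should make the first cost small. Angular resolution should determine the second.

Cevher, Boufounos, Baraniuk, Gilbert and Strauss [9] studied this problem for sensors scattered in a disk. Assuming an aperture $R_1>K^2N\lambda$, their main theorem bounds the bias and variance of each coordinate of the beamformer for a fixed scene. They conclude that their Bearing Pursuit algorithm succeeds with $O(K)$ sensors, but omit the analysis of the iteration.

This paper strengthens that theorem in the same model. We show that:

(*i*) $O(K\log(eN/K))$ sensors give a restricted isometry when $R_1\ge\lambda\max\{CN,N^{2+\varepsilon}/K^2\}$;

(*ii*) Bearing Pursuit then converges geometrically for all scenes at once, also with noise;

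(*iii*) every uniform, noise-stable method needs $\Omega(K\log(eN/K))$ sensors and aperture $\Omega(N\lambda)$.

Both costs are therefore determined up to constants for $K\ge N^{(1+\varepsilon)/2}$. In that range the aperture is smaller than in [9] by a factor of order $K^2$. At the aperture of [9], we obtain the optimal count for $K\ge N^{(1+\varepsilon)/4}$ and large $N$.

We state the guarantees in Sect. 3 and prove the lower bounds in Sect. 4. The appendices contain the remaining proofs.

**Prior Work.** Random arrays were analyzed by compressive sensing in [12, 18, 20], in paraxial or linear geometries. For one fixed scene and bounded isotropic rows, $O(K\log N)$ measurements suffice for $\ell_1$ recovery [8].

For a guarantee covering all scenes, the best earlier bound we know for our matrix is $O(K\log^2(2K)\log N)$. It follows from Lemma 1 below and the theorem of Brugiapaglia, Dirksen, Jung and Rauhut [5], which builds on Haviv and Regev [17]. Burstein, Iosevich and Krause [6] recently proved the bound $O(K\log(2K)\log(eN/K))$ for subsampled unitary matrices with entries of equal modulus. That bound is sharp for Walsh matrices in a wide range [2], so boundedness and orthogonality alone cannot give (*i*). Lecué and Mendelson [19] reach the optimal count for $\ell_1$ recovery under a small-ball condition. That condition fails here when $R_1/(N^2\lambda)\to0$ in the range of (*i*); see Sect. 4.2.

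Our geometric argument uses the biorthogonality of Fefferman and Córdoba [13, 11] and the Whitney decomposition of Tao, Vargas and Vega [21]. Its weights are related to wave envelopes [16, 15]. The estimates in those papers allow a loss that grows with the aperture, which we must avoid. Our sampling argument takes from [6] the idea of correcting one predictor across amplitude levels and counting its correction records. The new steps are the lossless weighted inequality (Lemma 3) and the counting of records relative to a scene-dependent envelope (Theorem 3).

## 2. SPARSE RECOVERY BACKGROUND

Let $\Sigma_K$ be the set of unit vectors in $\mathbb C^N$ with at most $K$ nonzero entries. A $Q\times N$ matrix $\Psi$ has the restricted isometry property $\mathrm{RIP}(K,\delta)$ if
$$\big|Q^{-1}\|\Psi v\|_2^2-1\big|\le\delta\qquad\text{for all }v\in\Sigma_K .$$
Equivalently, every $K\times K$ principal submatrix of $Q^{-1}\Psi^*\Psi-I$ has norm at most $\delta$.

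Throughout, $N\ge2$, $1\le K\le N$, and
$$\Gamma=K\log(eN/K).$$
We write $a\lesssim b$ for $a\le Cb$ with an absolute constant, and subscripts show other dependence. A dyadic number is an integer power of two.

## 3. BEARING ESTIMATION WITH A RANDOM DISK ARRAY

### 3.1 Model and notation

Let $u_j=(\cos(2\pi j/N),\sin(2\pi j/N))$ for $0\le j<N$. The sensors $s_1,\dots,s_Q$ are independent and uniform in the disk of radius $R_1$ about the origin. As in [9], the dictionary is
$$\Psi_{p,j}=e^{2\pi i\,u_j\cdot s_p/\lambda}.$$
We observe $y=\Psi\theta+n$, where $\theta$ is $K$-sparse and $n$ is arbitrary noise.

Put $x_p=2\pi s_p/\lambda$, $R=2\pi R_1/\lambda$, and $f_v(x)=\sum_jv_je^{iu_j\cdot x}$. Then $(\Psi v)_p=f_v(x_p)$, and $x_p$ is uniform in the disk of radius $R$.

### 3.2 Restricted isometry

**THEOREM 1.** *There are absolute constants $C,c>0$ with the following property. Let $\delta,\varepsilon\in(0,1)$ and $R_1\ge C\delta^{-2/3}N\lambda$. Then $\Psi$ has $\mathrm{RIP}(K,\delta)$ with probability at least $1-e^{-c\delta^2Q/K}$ in each of these cases:*

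*(a) $R_1\ge\lambda N^{2+\varepsilon}/K^2$ and $Q\ge C_{\delta,\varepsilon}\,K\log(eN/K)$;*

*(b) $Q\ge C_\delta\,K\log(eN/K)\log(2K)$.*

Part (a) is the main result. Part (b) is a by-product that carries the count of [6] over to this dictionary.

To compare with the theorem of [9], consider the beamformer $\tilde\theta=Q^{-1}\Psi^*\Psi\theta$. Theorem 1 at order $\min(2K,N)$ gives
$$\sum_{j\in S}|\tilde\theta_j-\theta_j|^2\le\delta^2\|\theta\|_2^2$$
simultaneously for all $K$-sparse $\theta$ and all sets $S$ of $K$ bearings.

### 3.3 Recovery by Bearing Pursuit

We use the algorithm of [9] with list size $8K$, normalized correlations, and residuals computed from the original data. Let $\mathcal H$ keep the $\min(8K,N)$ entries of largest modulus. Starting from $\theta^{(0)}=0$, iterate
$$z=Q^{-1}\Psi^*(y-\Psi\theta^{(k)}),\qquad \theta^{(k+1)}=\mathcal H\big(\theta^{(k)}+\mathcal H z\big).$$

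**COROLLARY 1.** *Assume the hypotheses of either case of Theorem 1 with $\delta=1/48$ and a sufficiently large constant in the bound on $Q$. With probability at least $1-e^{-cQ/K}$,*
$$\|\theta^{(k)}-\theta\|_2\le(3/4)^k\|\theta\|_2+17\|n\|_2/\sqrt Q$$
*for every $K$-sparse $\theta$, every $n$ and every $k\ge0$.*

Once the right side is below half the smallest source amplitude, the largest entries of $\theta^{(k)}$ mark exactly the source bearings. Without noise, this takes $O(\log 2K)$ iterations if the amplitude ratios are polynomial in $K$.

## 4. THE LIMITS OF AN ARRAY: SENSORS, APERTURE AND MOMENTS

### 4.1 Lower bounds

**THEOREM 2.** *Place $Q$ sensors anywhere in the disk. Suppose that some decoder has error at most $C_0\|n\|_2/\sqrt Q$ for all $K$-sparse $\theta$ and all $n$. Then*
$$R_1\gtrsim N\lambda/C_0,\qquad Q\gtrsim \frac{K\log(eN/K)}{\log(1+6C_0)} .$$

PROOF. The decoder is exact on noiseless data. Taking $n=\Psi(\theta'-\theta)$ therefore gives
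$$\|\theta-\theta'\|_2\le C_0\|\Psi(\theta-\theta')\|_2/\sqrt Q\tag{1}$$
for $K$-sparse $\theta,\theta'$. Entries of adjacent columns differ by at most $4\pi^2R_1/(N\lambda)$. This proves the first bound.

Next take $K$ disjoint groups of $\lfloor N/K\rfloor$ bearings. In each group choose one bearing and an amplitude in $\{\pm1,\pm i\}$. These scenes are words of length $K$ over $q=4\lfloor N/K\rfloor$ letters. The mean of $\|\Psi\theta\|_2^2$ over all words is $QK$, so at least half satisfy $\|\Psi\theta\|_2^2\le2QK$.

A Hamming ball of radius $K/8$ contains at most $(8eq)^{K/8}$ words. Greedy selection from that half thus gives at least $(q^{7/8}/3)^K\ge e^{c\Gamma}$ scenes at mutual Euclidean distance at least $\sqrt K/2$. By (1) and a volume comparison in $\mathbb R^{2Q}$, their number is at most $(1+6C_0)^{2Q}$. ∎

In particular, the count $O(K)$ of [9] can hold in a uniform, noise-stable form only when $K$ is proportional to $N$. In that case Theorem 1(a) achieves it.

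### 4.2 Why a weight is needed

Let $N\le R\ll N^2$. Put amplitude $L^{-1/2}$ on the first $L=\lfloor cN/\sqrt R\rfloor$ bearings, with $c$ small. Under Theorem 1(a), $L\le K$.

For $x=(a,b)$, the phase $u_j\cdot x$ equals $a+2\pi jb/N$ up to an error of total variation $O(c^2)$ over $0\le j<L$. Hence $|f_v|\ge\sqrt L/2$ with probability $\gtrsim1/L$. Summation by parts also gives $|f_v|\lesssim L^{-1/2}/\operatorname{dist}(b/N,\mathbb Z)$.

As $L$ grows, every moment of order above two diverges, and $f_v$ tends to zero in probability. Our proof shows that all concentration of this kind is captured by a weight with a short description.

## 5. CONCLUSIONS

For on-grid far-field sources, a random disk array attains the optimal sensor count once $R_1\ge\lambda\max\{CN,N^{2+\varepsilon}/K^2\}$. For $K\ge N^{(1+\varepsilon)/2}$ it attains the optimal aperture at the same time. We have not removed the factor $\log 2K$ when $R_1$ is below $\lambda N^2/K^2$. There, $K$ consecutive bearings have nearly linear phases, and curvature does not distinguish them from frequencies on a line.

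## Appendix A: A Weighted Fourth-Moment Inequality

**LEMMA 1.** *For every $v\in\mathbb C^N$, $\big|\mathbb E|f_v|^2-\|v\|_2^2\big|\lesssim(N/R)^{3/2}\|v\|_2^2$.*

PROOF. For $j\ne k$, the Gram entry is $2J_1(z)/z=O(z^{-3/2})$, where $z=R|u_j-u_k|$ and $J_1$ is the Bessel function. If $j,k$ have cyclic distance $d$, then $z\ge4Rd/N$. Sum along a row and apply Gershgorin's theorem. ∎

A *Whitney pair* is an ordered pair $(I,I')$ of distinct, nonadjacent dyadic subintervals of $[0,1)$ that have equal length and adjacent parents. If the length is $\alpha$, their distance is $\alpha$ or $2\alpha$. The next lemma combines the counting of well-separated pairs [7] with random sampling in the manner of [10].

**LEMMA 2.** *Let $m$ be a measure on $[0,1)$ of finite total mass $|m|$, and let $0<\vartheta\le1$. Summing over Whitney pairs with $\max\{m(I),m(I')\}\ge\vartheta|m|$,*
$$\sum\min\{m(I),m(I')\}\lesssim|m|\log(2/\vartheta).$$

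PROOF. For a finite set $Y$, only $O(|Y|)$ pairs have both intervals meeting $Y$. Indeed, at most $|Y|$ dyadic intervals have both halves meeting $Y$, and each is a parent in $O(1)$ pairs. If neither parent is of this kind, then $I$ and $I'$ contain two consecutive points of $Y$. These points determine the pair up to order.

Let $Y$ be a Poisson process of intensity $m/u$. Disjoint intervals are hit independently, so
$$\sum_{(I,I')}(1-e^{-m(I)/u})(1-e^{-m(I')/u})\lesssim|m|/u .$$
The pairs whose larger mass lies in $[u,2u)$ therefore contribute $O(|m|)$ to the sum in the lemma. We need $O(\log(2/\vartheta))$ values of $u$. ∎

We use the standard *local orthogonality* principle. Suppose that the $1/\rho$-neighborhoods of the spectra of trigonometric sums $g_k$ have bounded overlap, and that $w\ge0$ satisfies $w(x+z)\lesssim(1+|z|/\rho)^Cw(x)$. Then
$$\int\Big|\sum_kg_k\Big|^2w\lesssim\sum_k\int|g_k|^2w.\tag{2}$$
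To prove it, majorize each square of a $\rho$-grid by a Schwartz function with spectrum in the disk of radius $1/\rho$. Then apply Plancherel and sum over the squares.

We first treat one block of angular scales. Let $h$ be smooth on $[-1,2]$, with $|h''|\ge1$ and its first twenty derivatives $O(1)$. Let
$$F(y,t)=\sum_jv_je^{i(\xi_jy+h(\xi_j)t)},\qquad \xi_j\in[0,1),$$
and let $F_I$ be the part with $\xi_j\in I$.

Fix an integer $\iota\ge1$, put $B=2^{2^\iota}$, and take a dyadic $r\ge B^2$. Let $G=\sum F_IF_{I'}$, summed over Whitney pairs of length at least $1/B$. The remaining terms of $F^2$ come from equal or adjacent intervals of length $1/B$. Thus
$$|F|^2\le|G|+3\sum_{|I|=1/B}|F_I|^2.\tag{3}$$

For $0\le i\le\iota$, put $r_i=rB^{1-2^{-i}}$, which is dyadic. With $\omega_\rho(x)=\rho^{-2}(1+|x|/\rho)^{-10}$, define the functions
$$m_i(S)=\sum_{\kappa\subset S,\ |\kappa|=1/r_i}|F_\kappa|^2*\omega_{r_i},\qquad W=\sum_{i=0}^\iota2^{-i}m_i([0,1)),$$
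where $\kappa$ runs over dyadic intervals. We read $0/0$ as $0$.

**LEMMA 3.** *If $\Omega\ge0$ satisfies $\Omega(x+z)\lesssim(1+|z|/(rB^2))^3\,\Omega(x)$, then*
$$\int\Big(W+\frac{|G|^2}W\Big)\Omega\lesssim\mathcal E:=\max_i\sum_{|\kappa|=1/r_i}\int|F_\kappa|^2\Omega .$$

PROOF. Since $\Omega*\omega_{r_i}\lesssim\Omega$, we have $\int m_i([0,1))\Omega\lesssim\mathcal E$. This bounds $\int W\Omega$.

*Step 1: transport.* Let $|\kappa|=1/\rho$ with $\rho=r_i$, and write $\mu_\kappa=|F_\kappa|^2*\omega_\rho$. The spectrum of $F_\kappa$ has diameter $O(1/\rho)$, so $|F_\kappa|^2\lesssim\mu_\kappa$.

For $\xi\in\kappa$, put $d(\xi)=(-h'(\xi),1)$. Up to a common phase, translation by $\tau d(\xi)$ multiplies the coefficient at frequency $\zeta$ by
$$e^{i\tau(h(\zeta)-h(\xi)-h'(\xi)(\zeta-\xi))}.$$
Insert a smooth cutoff equal to one on $\kappa$ and supported in its triple. The translation becomes convolution in $y$ with a kernel bounded by $C(1+|\tau|/\rho^2)^{12}\rho^{-1}(1+|y|/\rho)^{-12}$. By Cauchy–Schwarz,
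$$\mu_\kappa(x+\tau d(\xi)+z)\lesssim(1+|\tau|/\rho^2+|z|/\rho)^C\mu_\kappa(x).\tag{4}$$

Fix a Whitney pair $(I,I')$ of length $\alpha\ge1/B$ and a point $\xi_0\in I$. For $\alpha\le\beta\le1$, a *$(\rho,\beta)$-box* is a translate of
$$\{(y,0)+\tau d(\xi_0):0\le y<\rho,\ 0\le\tau<\rho/\beta\}.$$
Suppose that $S$ lies within $O(\beta)$ of $\xi_0$. By (4), $m_i(S)$ is constant up to an absolute factor on every $(r_i,\beta)$-box.

*Step 2: a bilinear estimate.* For an $(r_i,\alpha)$-box $U$ and any $x\in U$,
$$\frac1{|U|}\int_U|F_IF_{I'}|^2\lesssim m_i(I)(x)\,m_i(I')(x).\tag{5}$$
To see this, map $U$ to the unit square. The frequency indexed by $\xi$ becomes $r_i\big(\xi,(h(\xi)-h'(\xi_0)\xi)/\alpha\big)$. Moving a point of $I\times I'$ by $(\Delta,\Delta')$ within that set changes the sum of the two frequencies by
$$r_i(\Delta+\Delta',\ a\Delta+a'\Delta'),\qquad |a|,|a'|\lesssim1,\quad|a-a'|\ge1,$$
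by the mean value theorem. Hence the unit neighborhoods of the spectra of $F_\kappa F_{\kappa'}$, for $\kappa\subset I$ and $\kappa'\subset I'$, have bounded overlap. Apply (2) with a weight of sufficiently fast polynomial decay. Then $|F_\kappa|^2\lesssim\mu_\kappa$ and (4) give (5).

*Step 3: changing the width.* By (2) and $\omega_{r_i}*\omega_{r_{i+1}}\lesssim\omega_{r_{i+1}}$, we have $m_i(I)*\omega_{r_{i+1}}\lesssim m_{i+1}(I)$. An $(r_{i+1},\beta)$-box $V$ satisfies $\mathbf 1_V\lesssim\mathbf 1_V*\omega_{r_{i+1}}$. Therefore
$$\int_Vm_i(I)\lesssim\int_Vm_{i+1}(I),\tag{6}$$
and likewise for $I'$.

*Step 4: separating the pairs.* Each point $(\sigma,\tau)$ in the spectrum of $F_IF_{I'}$ satisfies $|\tau-2h(\sigma/2)|\asymp\alpha^2$. Since $1/r\le B^{-2}$, a point within $1/r$ of this spectrum determines $\alpha$ up to $O(1)$ choices. Its first coordinate then determines the pair up to $O(1)$ choices. The weight $\Omega/W$ is admissible in (2) with $\rho=r$, so
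$$\int\frac{|G|^2}W\Omega\lesssim\sum_{(I,I')}\int\frac{|F_IF_{I'}|^2}W\Omega.\tag{7}$$

*Step 5: summing over scales.* For $1\le i\le\iota$, divide the $2^\iota$ lengths $1/2,\dots,1/B$ into $2^i$ consecutive groups of equal size. For a pair of length $\alpha$, let $\beta_i$ be the largest length in its group. Let $S_i$ be the union of the dyadic intervals of length $\beta_i$ containing $I$ and $I'$. Call the pair *dominant at stage $i$* at a point where
$$m_i(I)+m_i(I')\ge8^{-i}m_i(S_i).$$
Every pair is dominant everywhere at stage $\iota$, because $S_\iota=I\cup I'$.

For $0\le i<\iota$, let $X_i$ be the set where the first dominant stage of the pair is $i+1$. On $X_i$,
$$W\ge4^i\big(m_i(I)+m_i(I')\big).$$
For $i=0$ this follows from the definition of $W$. For $i\ge1$ it also uses the failure of dominance at stage $i$.

Tile the plane by $(r_{i+1},\beta_{i+1})$-boxes $V$. Since $\beta_{i+1}/\alpha\le r_{i+1}/r_i$ and both ratios are dyadic, each $V$ is a disjoint union of $(r_i,\alpha)$-boxes. By (5), (6) and the constancy from Step 1,
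$$\int_{V\cap X_i}\frac{|F_IF_{I'}|^2}W\lesssim4^{-i}\int_V\min\{m_i(I),m_i(I')\}\lesssim4^{-i}\int_V\min\{m_{i+1}(I),m_{i+1}(I')\}.$$
We may insert $\Omega$ in these integrals, because $V$ has diameter $O(rB^2)$. If $V$ meets $X_i$, Step 1 also gives
$$\max\{m_{i+1}(I),m_{i+1}(I')\}\ge c\,8^{-i}m_{i+1}(S_{i+1})\quad\text{throughout }V.\tag{8}$$

Now fix a point of the plane, one of the $2^{i+1}$ groups, and one possible set $S_{i+1}$. Apply Lemma 2 to the measure on $S_{i+1}$ given by the masses $m_{i+1}$. Within a group, the possible sets $S_{i+1}$ have bounded overlap. Hence the sum of the minima over all pairs satisfying (8) at that point is
$$\lesssim2^i(i+1)\,m_{i+1}([0,1)).$$
The right side of (7) is therefore $\lesssim\sum_i2^{-i}(i+1)\mathcal E\lesssim\mathcal E$. ∎

**LEMMA 4.** *Let $0<\varepsilon<1$, $N^{\varepsilon/8}\ge4$, $R\ge N$ and $R_*=\min(R,N^3)$. There are Hermitian matrices $\mathbf W(x)$ and a number $\ell\lesssim_\varepsilon1+N^{1+\varepsilon/4}/\sqrt{R_*}$ with*
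$$I\preceq\mathbf W(x)\preceq\ell I,\qquad\|\mathbf W(x)-\mathbf W(x')\|\le2\ell|x-x'|,$$
*such that, for every unit vector $v$, the function $W_v(x)=v^*\mathbf W(x)v$ satisfies*
$$\mathbb EW_v+\mathbb E\frac{|f_v|^4}{W_v}\lesssim_\varepsilon1.$$

PROOF. Let $\Omega(x)=R^{-2}(1+|x|/R)^{-3}$. Up to a constant, it dominates the uniform density on the disk. Translating $f_v$ only changes the phases of $v$, so Lemma 1 on translated disks gives
$$\int|f_v|^2\Omega\lesssim\|v\|_2^2\quad\text{for all }v.\tag{9}$$

Split the circle into 26 arcs of angle less than $1/4$. After a rotation, the frequencies on an arc are $(\xi_j,h(\xi_j))$, with $h(\xi)=\sqrt{1-\xi^2}$ and $1/N$-separated points $\xi_j\in[0,1/4)$. Choose $B=2^{2^\iota}$ in $(N^{\varepsilon/16},N^{\varepsilon/8}]$.

Start with $[0,1/4)$ and repeatedly divide intervals into $B$ equal parts. Divide an interval of length $a$ whenever $R_*a^2\ge B^4$. There are $O(1/\varepsilon)$ generations, and the terminal intervals have length below $B^2/\sqrt{R_*}$.

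Let $J=[b,b+a)$ be an interval that is divided, and let $f_J$ be the corresponding part of $f_v$. Change coordinates to $(a(y+h'(b)t),\,a^2t)$. Up to a unimodular factor, $f_J$ becomes a sum $F$ as in Lemma 3, with phase function
$$a^{-2}\big(h(b+a\xi)-h(b)-ah'(b)\xi\big).$$
Let $r\ge B^2$ be the largest dyadic number at most $R_*a^2/B^2$. A displacement $z$ in the new coordinates has length $O(|z|/a^2)$ in the old ones. The transformed $\Omega$ is thus admissible in Lemma 3.

Transform $G$ and $W$ back, and call them $G_J$ and $W_J$. Lemma 3 and (9) give
$$\mathbb E\big(W_J+|G_J|^2/W_J\big)\lesssim\|v_J\|_2^2 .$$
Each interval $\kappa$ used in $W_J$ contains at most $1+Na/r\le1+2N/\sqrt{R_*}$ frequencies. Hence $W_J\lesssim(1+N/\sqrt{R_*})\|v_J\|_2^2$ pointwise.

Summing over all arcs, define
$$W_v=\|v\|_2^2+\sum_{J\text{ divided}}W_J+\sum_{I\text{ terminal}}|f_I|^2 .$$
A terminal interval contains at most $1+NB^2/\sqrt{R_*}$ frequencies, so this quadratic form has the stated size. Its mean is $O_\varepsilon(\|v\|_2^2)$.

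Iterating (3) gives $|f_v|^2\lesssim_\varepsilon\sum_J|G_J|+\sum_I|f_I|^2$. By Cauchy–Schwarz,
$$\frac{|f_v|^4}{W_v}\lesssim_\varepsilon\sum_J\frac{|G_J|^2}{W_J}+\sum_I|f_I|^2 ,$$
which proves the moment bound. Finally, $\mathbf W(x)$ is the conjugate of $\mathbf W(0)$ by $\operatorname{diag}(e^{iu_j\cdot x})$. This gives the Lipschitz bound. ∎

## Appendix B: Sampling Under an Envelope

Let $A\ge2$ and $H\ge0$. An *$(A,H)$-envelope* is a family of functions $T_v$, $v\in\Sigma_K$, on the disk, with dyadic values in $[1,\max(1,H)]$, such that:

- **(E1)** $\mathbb ET_v\le A$ and $\mathbb E(|f_v|^4/T_v)\le A$ for every $v$.
- **(E2)** For each $t>0$, there are at most $e^{H/t}$ distinct functions $T_v\mathbf 1[T_v\ge t]$.

**LEMMA 5.** *In Lemma 4, suppose that $R,\ell\le N^3$. Then there is an envelope with $A\lesssim_\varepsilon1$ and $H\lesssim\ell\log^2N$.*

PROOF. Fix a $1/(2\ell)$-net $\mathcal N$ of the disk, of size $N^{O(1)}$. For each $v$ and each dyadic $t\ge2$, we construct $V_t\subset\mathcal N$ such that, on the net,
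$$\{W_v\ge t\}\subset V_t\subset\{W_v>t/16\}.\tag{10}$$

We use matrix multiplicative updates [22]. Start with $Y=0$, and put
$$\varrho=e^Y/\operatorname{tr}e^Y,\qquad V_t=\{x\in\mathcal N:\operatorname{tr}(\varrho\mathbf W(x))>t/4\}.$$
If some $x$ violates the first inclusion, add $\mathbf W(x)/\ell$ to $Y$. If some $x$ violates the second, subtract it.

The potential $\log\operatorname{tr}e^Y-v^*Yv$ is nonnegative and starts at $\log N$. Use the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$, together with $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. The two updates change the potential by at most $(t/2-t)/\ell$ and $(-t/8+t/16)/\ell$, respectively. So (10) holds after at most $16\ell\log N/t$ updates. The sequence of updates determines $V_t$, which therefore has at most $\exp(C\ell\log^2N/t)$ possible values.

Assign to each $x$ a nearest net point $x'$. Let $T_v(x)$ be the largest $t$ with $x'\in V_t$, or $1$ if there is none. Since $W_v\ge1$ and $|W_v(x)-W_v(x')|\le1$, we have $W_v/4\le T_v\le32W_v$. This gives (E1) and $T_v\le32\ell$. Multiplying the counts for all levels at least $t$ gives (E2). ∎

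We next describe a prediction procedure. It is a projection version of the $p$-norm algorithms of [14], and it plays the role of the entropic predictor in [6].

Put $q=1+\log(eN/K)$ and $q'=q/(q-1)$. Fix a target $v\in\Sigma_K$. The procedure maintains a closed convex set containing $v$, initially $\mathbb C^N$. Its *predictor* $g$ is the point of least $\ell_{q'}$ norm in that set.

A visit to a point $x$ with tolerance $d$ is a *hit* if $|f_v(x)-f_g(x)|\le d$, and a *mistake* otherwise. At a mistake we record a direction $\omega\in\{\pm1,\pm i\}$ such that $g'=v$ satisfies
$$\operatorname{Re}\big[\bar\omega\,(f_{g'}(x)-f_g(x))\big]\ge d/\sqrt2,$$
and we intersect the set with this half-space. Between visits we may add other closed convex constraints that $v$ satisfies. Given the visits, tolerances, extra constraints and record, the run can be replayed without knowing $v$.

**LEMMA 6.** *In every run, $\sum_{\rm mistakes}d^2\le30\,\Gamma$.*

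PROOF. For $1<q'\le2$, the inequality of [1] states that
$$\tfrac12\big(\|a+b\|_{q'}^2+\|a-b\|_{q'}^2\big)\ge\|a\|_{q'}^2+(q'-1)\|b\|_{q'}^2 .$$
Let $g,g'$ be successive predictors. Their midpoint lies in the earlier set, so its norm is at least that of $g$. Hence
$$\|g'\|_{q'}^2-\|g\|_{q'}^2\ge\tfrac12(q'-1)\|g'-g\|_{q'}^2 .$$
At a mistake, Hölder's inequality gives $d/\sqrt2\le N^{1/q}\|g'-g\|_{q'}$. Every predictor has squared norm at most $\|v\|_{q'}^2\le K^{1-2/q}$. Telescoping gives $\sum d^2\le4\Gamma(N/K)^{2/q}\le4e^2\Gamma$. ∎

**THEOREM 3.** *Suppose that $\mathbb E|f_v|^2\le2$ on $\Sigma_K$ and that there is an $(A,H)$-envelope with $H\le K$. Let $\delta,\gamma\in(0,1)$ and*
$$Q\ge C_{\delta,\gamma}\big(\Gamma\log A+A^3HK^\gamma\big).$$
*Then, with probability at least $1-e^{-c\delta^2Q/K}$,*
$$Z:=\sup_{v\in\Sigma_K}\Big|\sum_p|f_v(x_p)|^2-Q\,\mathbb E|f_v|^2\Big|\le\delta Q .$$

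PROOF. We may restrict $v$ to a countable dense set. Note that $|f_v|^2\le K$. We repeatedly use the consequence of Jensen's inequality
$$\mathbb E\max_aX_a\le\log\sum_a\mathbb Ee^{X_a}.\tag{11}$$

Let $0<\eta\le1/4$, and take a dyadic $M\in[(A/\eta)^2,2(A/\eta)^2)$. For dyadic $s$, define
$$\phi_s(z)=\min\{(|z|^2-s)_+,\ s\},$$
so that $|z|^2=\sum_s\phi_s(z)$. At each point we split this sum into *low* layers $s<T_v/M$, *middle* layers $T_v/M\le s<MT_v$, and *high* layers $s\ge MT_v$.

*Low layers.* A binomial variable $X$ satisfies $\mathbb E\exp(X-2\mathbb EX)\le1$. By (11) and (E2),
$$\mathbb E\sup_v\big[\#\{p:T_v(x_p)\ge t\}-2Q\,\mathbb P(T_v\ge t)\big]\le H/t .$$
Multiply by $t$ and sum over dyadic $t\in[1,K]$. The variable $\Theta=\sup_v\sum_pT_v(x_p)$ then satisfies
$$\mathbb E\Theta\le4AQ+H\log_2(2K).\tag{12}$$
The low layers sum to at most $T_v/M$. They contribute at most $(\mathbb E\Theta+AQ)/M$ to $\mathbb EZ$.

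*Middle layers.* For dyadic $s\in[1/M,K]$, let $P_s=\{p:s/M<T_v(x_p)\le Ms\}$. By symmetrization, these layers contribute at most $2\mathbb EZ'$, where
$$Z'=\sup_v\Big|\sum_s\sum_{p\in P_s}\sigma_p\,\phi_s(f_v(x_p))\Big|$$
and the $\sigma_p$ are independent random signs. Condition on the sensors, and put $U=\sup_v\sum_p|f_v(x_p)|^2\le2Q+Z$.

Make one run of the prediction procedure, in passes of decreasing $s$. Pass $s$ visits $P_s$ in index order with tolerance $\eta\sqrt s$. Let $k_s$ be its number of mistakes. Let $b_{s,p}=\phi_s(f_g(x_p))/s\in[0,1]$, where $g$ is the predictor on arrival.

The function $\phi_s$ is $3\sqrt s$-Lipschitz. At a hit with $|f_v(x_p)|^2<s/2$, both $\phi_s(f_v(x_p))$ and $b_{s,p}$ vanish. Lemma 6 gives $\sum_ssk_s\le30\Gamma/\eta^2$. Consequently,
$$\sum_{s,p}|\phi_s(f_v(x_p))-sb_{s,p}|\lesssim\eta U+\Gamma/\eta^2,\qquad\sum_{s,p}sb_{s,p}^2\lesssim U+\Gamma/\eta^2.\tag{13}$$

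Let $\bar k_s$ and $\nu_s$ count the mistakes and visits in all passes $s'\ge s$. The function $T_v\mathbf 1[T_v\ge s/M]$ determines those visits. Together with their record, it determines $(b_{s,p})_p$. For each such function, the sum of $M^{-2\bar k_s}$ over all records is at most $(1+4M^{-2})^{\nu_s}$. Thus (11), (E2) and $\cosh z\le e^{z^2/2}$ give
$$\mathbb E_\sigma\sup_v\Big[\eta\Big|\sum_p\sigma_pb_{s,p}\Big|-\frac{\eta^2}2\sum_pb_{s,p}^2-2\bar k_s\log M-\frac{4\nu_s}{M^2}\Big]\le1+\frac{HM}s .$$
Multiply by $s/\eta$ and sum. We have $\sum_ss\bar k_s\le2\sum_ssk_s$ and $\sum_ss\nu_s\le2M\Theta$. With (13), this yields
$$\mathbb E_\sigma Z'\lesssim\eta U+\frac{\Gamma\log M}{\eta^3}+\frac\Theta{\eta M}+\frac{K+HM\log(2KM)}\eta.\tag{14}$$

*High layers.* Their sum is at most $|f_v|^2\mathbf 1[|f_v|^2\ge MT_v]$, whose mean is at most $A/M$. It remains to bound the empirical sum. We show that a run cannot have many hits at such large values unless it also has many mistakes.

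For dyadic $t\in[1,K]$, we define numbers $e_v(t)$ with
$$\mathbb E\big(|f_v|^4\mathbf 1[T_v\le t]\big)\le t\,e_v(t),\qquad\sum_te_v(t)\le5A.\tag{15}$$
For $t\le H$, take the least multiple of $1/K$ that satisfies the first inequality. For $t>H$, take $A\max(1,H)/t$. Both inequalities follow from (E1).

The *data above $\tau$* are the function $T_v\mathbf 1[T_v\ge\tau]$ and the numbers $e_v(t)$ for $t\ge\tau$. Each $e_v(t)$ has at most $AK+2$ possible values, and only one if $t>H$. So these data have at most $e^{H'/\tau}$ possible values, where $H'=CH\log^2(2AK)$.

Take a dyadic $D\in[MK^{\gamma/2},2MK^{\gamma/2})$, and put $\beta=2/\gamma$. Call sensor $p$ *loud* if $|f_v(x_p)|^2\ge MT_v(x_p)$. For a loud sensor, let $s$ be the largest dyadic number at most $|f_v(x_p)|^2$, and set
$$t=\max\{T_v(x_p),\,s/D\},\qquad k=\log_2(s/t).$$
Its *type* $(t,k)$ satisfies $t\ge1$, $M\le2^k\le D$ and $s=2^kt\le K$. Its *rank* is the largest dyadic number at most $s/k$.

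Start a new run. Visit the loud sensors once each, in decreasing rank and with ties in index order, using tolerance $\sqrt s/2$. Before a visit of type $(t,k)$, add the convex constraint on $g$
$$\mathbb E\big(|f_g|^4\mathbf 1[T_v\le t]\big)\le t\,e_v(t).\tag{16}$$
The target satisfies it by (15).

Fix a dyadic $w\in[1,K]$ and one value of the data above $w/D$. Every type of rank at least $w$ has $t\ge w/D$. These data therefore determine (16) and the sets $\{T_v\le t\}$ and $\{T_v=t\}$ for such a type.

A *script* assigns labels to a subset of the sensor indices. A label consists of a type of rank at least $w$ and an outcome, which is either "hit" or one of the four mistake directions. A script fixes its own visiting order and can be replayed on the sensors. Call it *valid* if the convex sets stay nonempty and each visit meets the condition below.

| Label | Condition at $x_p$ | Probability bound $\pi$ | Weight |
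|---|---|---|---|
| hit | $T_v\le t$ and $\lvert f_g\rvert^2\ge s/4$ | $16\,e_v(t)4^{-k}/t$ | $2^{k/2}$ |
| mistake, $2^k<D$ | $T_v=t$ | $\mathbb P(T_v=t)$ | $2^{-\beta k}$ |
| mistake, $2^k=D$ | none | $1$ | $2^{-\beta k}$ |

For a fixed script, the predictor at $x_p$ depends only on earlier sensors, which are independent of $x_p$. The bounds $\pi$ thus hold conditionally on the past. The first follows from (16) and Markov's inequality. So a script is valid with probability at most the product of its bounds $\pi$.

Let $\Lambda_w$ be the sum of $\pi\cdot\text{weight}$ over all labels of rank at least $w$. Then
$$\mathbb E\sum_{\text{valid scripts}}\ \prod\text{weights}\le(1+\Lambda_w)^Q\le e^{Q\Lambda_w}.$$
For every $v$, the part of its actual run with rank at least $w$ is a valid script for its own data. Apply (11) over all data and scripts. With both sums restricted to that part of the run,
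$$\mathbb E\sup_v\Big[(\log2)\Big(\tfrac12\sum_{\rm hits}k-\beta\sum_{\rm mistakes}k\Big)-Q\Lambda_w\Big]\le\frac{H'D}w.\tag{17}$$

A rank is at most $s=2^kt$. Hence, for every $v$,
$$\sum_ww\Lambda_w\lesssim\sum_t\sum_{2^k\ge M}\Big(e_v(t)2^{-k/2}+t\,\mathbb P(T_v=t)2^{(1-\beta)k}\Big)+KD^{-\beta}\lesssim\frac A{\sqrt M}\le\eta .$$

Multiply (17) by $w$ and sum over $w$. For any one visit, $k$ times the sum of all $w$ up to its rank lies between $s/2$ and $2s$. Lemma 6 gives $\sum_{\rm mistakes}s\le120\Gamma$. Since $|f_v(x_p)|^2<2s$, we obtain
$$\mathbb E\sup_v\sum_{p\text{ loud}}|f_v(x_p)|^2\lesssim\eta Q+\beta\Gamma+H'D\log(2K).\tag{18}$$

*Conclusion.* Combining (12), (14) and (18),
$$\mathbb EZ\le C\eta(Q+\mathbb EZ)+C_{\eta,\gamma}\big(\Gamma\log A+A^3HK^\gamma\big).$$
Take $\eta$ to be a small constant multiple of $\delta$. The hypothesis on $Q$ then gives $\mathbb EZ\le\delta Q/4$.

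The centered summands of $Z$ are bounded by $K$ in modulus and have variance at most $2K$. Bousquet's inequality [4] states that, with probability at least $1-e^{-u}$,
$$Z\le\mathbb EZ+\sqrt{2u(2QK+2K\,\mathbb EZ)}+Ku/3 .$$
Choose $u=c\delta^2Q/K$. ∎

## Appendix C: Restricted Isometry and Convergence of Bearing Pursuit

PROOF OF THEOREM 1. By Lemma 1, $|\mathbb E|f_v|^2-1|\le\delta/2$ for every unit vector $v$. It suffices to apply Theorem 3 with accuracy $\delta/2$.

For (b), note that $\mathbb E|f_v|^4\le2K$ on $\Sigma_K$. So $T_v\equiv1$ is a $(2K,0)$-envelope.

For (a), we may assume that $N$ is large in terms of $\varepsilon$, since otherwise (b) applies. We have $R_*\ge N^{2+\varepsilon}/K^2$, so Lemma 4 gives
$$\ell\lesssim_\varepsilon1+KN^{-\varepsilon/4}.$$

If $K\le N^{\varepsilon/4}$ or $R>N^3$, Lemma 4 gives $\ell\lesssim_\varepsilon1$. Then $\mathbb E|f_v|^4\lesssim_\varepsilon1$, and $T_v\equiv1$ is a $(C_\varepsilon,0)$-envelope.

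Otherwise, Lemma 5 gives an envelope with $A\lesssim_\varepsilon1$ and $H\lesssim_\varepsilon KN^{-\varepsilon/4}\log^2N$. With $\gamma=\varepsilon/8$ and $N$ large, $HK^\gamma\le K$.

In both cases, Theorem 3 requires only $Q\ge C_{\delta,\varepsilon}\Gamma$. ∎

PROOF OF COROLLARY 1. The argument follows the usual analysis of hard thresholding [3]. Apply Theorem 1 at order $\min(17K,N)$ with $\delta=1/48$. Its aperture condition is no stronger than at order $K$, and its sensor count changes by a constant factor.

The error $e=\theta-\theta^{(k)}$ is $9K$-sparse. The set $S=\operatorname{supp}e\cup\operatorname{supp}\mathcal Hz$ has at most $17K$ elements, so restricted isometry gives
$$d:=\|z_S-e\|_2\le\delta\|e\|_2+\sqrt{1+\delta}\,\|n\|_2/\sqrt Q .$$

The vector $\mathcal Hz$ is a best $8K$-term approximation of $z_S$, and $\|e-\mathcal He\|_2\le\|e\|_2/3$. Therefore
$$\|e-\mathcal Hz\|_2\le d+\|z_S-\mathcal He\|_2\le2d+\|e\|_2/3 .$$
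Since $\theta$ is $K$-sparse, the final pruning at most doubles this error. Hence
$$\|\theta-\theta^{(k+1)}\|_2\le\tfrac34\|\theta-\theta^{(k)}\|_2+4\sqrt{1+\delta}\,\|n\|_2/\sqrt Q .$$
Iterating and using $16\sqrt{1+\delta}<17$ proves the corollary. ∎
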